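\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bJ}{\bm{J}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eg}{E_{\rm g}}
\newcommand{\et}{E_{\rm tr}}

\title{\bf On-Line Hebbian Learning with Restricted Training Sets:\\
A Short Proof of the Exact Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short and complete proof of the solution, found by Rae, Sollich and
Coolen, of on-line Hebbian learning from a noisy teacher with a training set of
size proportional to the number of inputs. The field of a training example is
averaged first over the \emph{other} examples, with the order of presentation
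held fixed. It is then a sum of independent terms, whose variance is found by
counting how often two learning steps draw the same example. The proof needs no
expansion of a path average, no response functions, and no self-averaging of the
order parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

The statistical mechanics of on-line learning is simplest when every update uses
a new example, because the student is then independent of the input it is about
to see and its local field is Gaussian; see \cite{MC} for a review. This
independence is lost when a network with $N$ inputs recycles a restricted set of
$p=\alpha N$ examples. For the Hebbian rule, Rae, Sollich and Coolen \cite{RSC}
nevertheless obtained closed formulae for the order parameters and for the
non-Gaussian joint distribution of the fields over the training set. These
formulae, which determine the training and generalization errors, are the
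theorem proved here.

Their solution has served as a test for several general theories: dynamical
replica theory \cite{CS}, generating functionals \cite{HC} and the cavity method
\cite{LW}. Heimel and Coolen \cite{HC} traced the non-Gaussian part of the field
to the Poisson-distributed presentations of a single example. Luo and Wong
\cite{LW} used this picture to give the shortest derivation of the field
distribution known to us, for Gaussian inputs and with self-averaging of the
order parameters taken as given. A rigorous theory for smooth learning rules has
recently been constructed by Fan and Wang \cite{FW}.

The field of a training example depends on three independent random objects: the
order of presentation, the example itself, and the other examples. The original
calculation averages over the first of these before the others, and the cavity
method over the second. We begin with the third, as in the classical
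signal-to-noise analysis of Hebbian networks (see \cite{V,WRB} for the perceptron
in which each example is learned once). Recycling then only attaches fixed
weights to independent noise terms, and the sum of the squared weights can be
controlled in two lines. The proof occupies sections \ref{sec:def} to
\ref{sec:field} and uses only textbook facts about convergence in distribution.
Section \ref{sec:comp} compares it with the earlier derivations.

\section{Definitions and Decomposition of the Student Vector}
\label{sec:def}

An example is a pair $(\bxi,T)$. The input $\bxi$ is uniform on $\{-1,1\}^N$, and
given $\bxi$ the output $T=\pm1$ has probability
\[
P(T|y)=\tfrac12[1+T\tau(y)],\qquad y=\bB\cdot\bxi ,
\]
where $\bB$ is the clean teacher vector, $\bB^2=1$. We allow any Borel function
$\tau:\mathbb R\to[-1,1]$ that is continuous almost everywhere.\footnote{Some
such regularity is implicit in \cite{RSC}. The field $y$ takes only countably
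many values as $N$ varies, and Gaussian integrals do not detect a change of
$\tau$ on these values.} This includes output noise, Gaussian weight noise and
reversed wedges. The training set consists of $p$ independent examples
$(\bxi^\mu,T^\mu)$, drawn once. The \emph{path} $\mu(0),\mu(1),\ldots$ is a
sequence of independent uniform draws from $\{1,\ldots,p\}$, independent of the
training set. With learning rate $\eta\ge0$ and weight decay $\gamma\geq0$, the
student evolves by
\begin{equation}
\bJ(\ell+1)=\sigma\bJ(\ell)+\frac{\eta}{N}\,T^{\mu(\ell)}\bxi^{\mu(\ell)},
\qquad \sigma=1-\frac{\gamma}{N},
\label{rule}
\end{equation}
from a given vector $\bJ_0$. We write $\bJ=\bJ(m)$ and take $N>\gamma$. All
limits are for $N\to\infty$ with
\[
\frac pN\to\alpha\in(0,\infty),\quad \frac mN\to t,\quad \bJ_0^2\to Q_0,\quad
\bJ_0\cdot\bB\to R_0,\quad \max_i\,(|B_i|+|J_{0,i}|)\to0 .
\]
The last condition holds for the components of order $N^{-1/2}$ assumed in
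\cite{RSC}.

The observables are $Q=\bJ^2$, $R=\bJ\cdot\bB$ and the joint field distribution
\[
P(x,y,T)=\frac1p\sum_{\mu=1}^p\delta(x-\bJ\cdot\bxi^\mu)\,
\delta(y-\bB\cdot\bxi^\mu)\,\delta_{T,T^\mu}.
\]
The training error $\et$ is the mass that $P$ gives to $\{xT<0\}$. The
generalization error $\eg$ is the probability that
$(\bJ\cdot\bxi)(\bB\cdot\bxi)<0$ for a new input $\bxi$. Brackets $\av{\ldots}$
denote the average over all randomness, which by Fubini's theorem may be taken in
any order. Our task is to find the limits $Q(t)$, $R(t)$ and $P_t$ of $\av Q$,
$\av R$ and $\av P$, the last in the sense of weak convergence, and the limits of
the two errors.

We iterate (\ref{rule}) and collect the updates that use the same example:
\begin{equation}
\bJ=\sigma^m\bJ_0+\frac1N\sum_{\mu=1}^p w_\mu T^\mu\bxi^\mu,\qquad
w_\mu=\sum_{\ell=0}^{m-1}a_\ell\,\delta_{\mu,\mu(\ell)},\qquad
a_\ell=\eta\sigma^{m-1-\ell}.
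\label{weights}
\end{equation}
The weights $w_\mu$ depend on the path alone. Each lies between $0$ and $\eta$
times a binomial variable of mean $m/p$, so its moments stay bounded as
$N\to\infty$. With $a(s)=\eta e^{-\gamma(t-s)}$ we have $a_\ell-a(\ell/N)\to0$
uniformly in $\ell$, so sums over $\ell$ are Riemann sums. In particular the total
weight, which is not random, satisfies
\[
A_N=\frac1N\sum_\mu w_\mu=\frac1N\sum_\ell a_\ell\ \to\ A=\int_0^t\!ds\,a(s).
\]
Writing $\bb=\av{T\bxi}$, we split the student into its mean and a fluctuation:
\begin{equation}
\bJ=\bM+\bZ,\qquad \bM=\sigma^m\bJ_0+A_N\bb,\qquad
\bZ=\frac1N\sum_\mu w_\mu\,(T^\mu\bxi^\mu-\bb).
\label{split}
\end{equation}
For a fixed path, the terms of $\bZ$ are independent and have mean zero.

We use Lyapunov's central limit theorem in the following form.\footnote{To check
it, replace each $X_j$ in turn by a centred Gaussian of the same variance, whose
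absolute third moment is at most $2\av{|X_j|^3}$. By Taylor's theorem this changes
the characteristic function by at most $\frac12|k|^3\av{|X_j|^3}$.} For
independent $X_j$ of mean zero,
\begin{equation}
\Bigl|\av{e^{-ik\sum_jX_j}}-e^{-k^2v/2}\Bigr|\le|k|^3L,\qquad
v=\sum_j\av{X_j^2},\quad L=\sum_j\av{|X_j|^3}.
\label{clt}
\end{equation}

Two familiar facts about a single example will be needed. Neither involves the
learning process. First, apply (\ref{clt}) to the linear combinations of
$\bJ_0\cdot\bxi$ and $y$. These two fields become jointly Gaussian, and since
$P(T|y)$ is bounded and almost everywhere continuous we may adjoin $T$:
\begin{equation}
(\bJ_0\cdot\bxi,\ y,\ T)\ \Rightarrow\
\Bigl(R_0y+\sqrt{Q_0-R_0^2}\;z_0,\ y,\ T\Bigr).
\label{single}
\end{equation}
Here $\Rightarrow$ is convergence in distribution. On the right, $y$ has the
standard Gaussian law $Dy$, the output $T$ is drawn from $P(T|y)$, and $z_0$ is a
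standard Gaussian independent of both.

Second, the mean update points along the teacher:
\begin{equation}
|\bb-\rho\bB|\to0,\qquad \rho=\int\!Dy\;y\,\tau(y).
\label{drift}
\end{equation}
Indeed $\bb\cdot\bB=\av{yT}\to\rho$ by (\ref{single}), since $\av{y^2}=1$ gives
uniform integrability. For the part $\bb_\perp$ orthogonal to $\bB$, let $f$ be
smooth with compact support. Reversing the sign of $\xi_i$ gives
\[
\av{\xi_if(y)}=\tfrac12\av{\xi_i[f(y)-f(y-2B_i\xi_i)]}=B_i\av{f'(y)}+O(B_i^2),
\]
so $\av{\bxi f(y)}$ is within $O(\max_i|B_i|)$ of a multiple of $\bB$. The $\xi_i$
are orthonormal, so Bessel's inequality gives $\bb^2\le1$ and
$|\bb-\av{\bxi f(y)}|^2\le\av{[\tau(y)-f(y)]^2}$. Hence
$\limsup\bb_\perp^2\le\int\!Dy\,(\tau-f)^2$. The choice of $f$ makes this
arbitrarily small, which proves (\ref{drift}). It follows that
\begin{equation}
|\bM-e^{-\gamma t}\bJ_0-\rho A\bB|\to0 .
\label{mean}
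\end{equation}

\section{Coincidences and Scalar Observables}
\label{sec:scalar}

The sum of the squared weights counts the pairs of steps that draw the same
example:
\[
W=\frac1N\sum_\mu w_\mu^2=\frac1N\sum_\ell a_\ell^2
+\frac2N\sum_{\ell<\ell'}a_\ell a_{\ell'}\,\delta_{\mu(\ell),\mu(\ell')}.
\]
Each coincidence has probability $1/p$. Any two of them are independent, because
one involves a draw that the other does not. Therefore
\begin{equation}
\av W\to V=\int_0^t\!ds\,a(s)^2+\frac{A^2}{\alpha},\qquad
{\rm Var}\,W\le\frac{2\eta^4m^2}{N^2p}\to0 .
\label{W}
\end{equation}

From (\ref{split}) and $\av{(T\bxi-\bb)^2}=N-\bb^2$ we have the exact identities
\[
\av R=\bM\cdot\bB,\qquad \av Q=\bM^2+\av W\,(1-\bb^2/N).
\]
By (\ref{mean}) and (\ref{W}) their limits satisfy
\begin{equation}
R(t)=e^{-\gamma t}R_0+\rho A,\qquad
Q(t)-R(t)^2=e^{-2\gamma t}(Q_0-R_0^2)+V .
\label{QR}
\end{equation}
Evaluating $A$ and $V$ gives the formulae of \cite{RSC},
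\begin{align}
R(t)&=e^{-\gamma t}R_0+\frac{\eta\rho}{\gamma}(1-e^{-\gamma t}),\label{R}\\
Q(t)&=e^{-2\gamma t}Q_0+\frac{2\eta\rho R_0}{\gamma}e^{-\gamma t}(1-e^{-\gamma t})
+\frac{\eta^2}{2\gamma}(1-e^{-2\gamma t})
+\frac{\eta^2}{\gamma^2}\Bigl(\frac1\alpha+\rho^2\Bigr)(1-e^{-\gamma t})^2,
\label{Q}
\end{align}
to be read by continuity at $\gamma=0$.

\section{Joint Field Distribution}
\label{sec:field}

By symmetry among the examples, $\av P$ is the law of $(x,y,T)$ for the first
example, which we now call $(\bxi,T)$. Since $\bxi^2=N$, equation (\ref{split})
gives
\begin{equation}
x=\bM\cdot\bxi+Tw_1+G-\frac{w_1\,\bb\cdot\bxi}{N},\qquad
G=\frac1N\sum_{\nu>1}w_\nu\,(T^\nu\bxi^\nu-\bb)\cdot\bxi .
\label{field}
\end{equation}
The last term of $x$ tends to zero in probability, as
$\av{(\bb\cdot\bxi)^2}=\bb^2\le1$.

Fix the path and the first example. Then $G$ is a sum of independent terms of mean
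zero. Whatever the teacher, $T^\nu=\pm1$, so $T^\nu\bxi^\nu\cdot\bxi$ has second
moment $N$ and fourth moment at most $3N^2$. Thus (\ref{clt}) applies to $G$ with
\begin{equation}
v=\Bigl(W-\frac{w_1^2}{N}\Bigr)\Bigl(1-\frac{(\bb\cdot\bxi)^2}{N}\Bigr),\qquad
L\le CN^{-3/2}\sum_\nu w_\nu^3 ,
\label{vL}
\end{equation}
where $C$ is an absolute constant. By (\ref{W}), $v\to V$ in probability, and
$\av L=O(N^{-1/2})$. So the conditional average of $e^{-ikG}$ converges in mean to
the constant $e^{-k^2V/2}$.

In the joint characteristic function of $(\bJ_0\cdot\bxi,y,T)$, $w_1$ and $G$ we
may therefore replace $e^{-ikG}$ by this constant. What is left factorizes exactly,
because the path is independent of the example. The factor from the example is
given by (\ref{single}). The factor from the path is
\begin{equation}
\av{e^{-ikw_1}}=\prod_{\ell=0}^{m-1}\Bigl[1+\frac{e^{-ika_\ell}-1}{p}\Bigr]
\ \to\ e^{\chi(k)},\qquad
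\chi(k)=\frac1\alpha\int_0^t\!ds\,\bigl[e^{-ika(s)}-1\bigr].
\label{chi}
\end{equation}
By L\'evy's continuity theorem, $e^{\chi(k)}=\av{e^{-ik\Delta}}$ for a random
variable $\Delta$, and the three objects converge jointly to independent limits.
By (\ref{mean}) we may replace $\bM\cdot\bxi$ in (\ref{field}) by
$e^{-\gamma t}\bJ_0\cdot\bxi+\rho Ay$. Hence, jointly with $y$ and $T$,
\[
x\ \Rightarrow\ (e^{-\gamma t}R_0+\rho A)\,y
+e^{-\gamma t}\sqrt{Q_0-R_0^2}\;z_0+\sqrt V\,z_1+T\Delta ,
\]
with $z_1$ another independent standard Gaussian. Merging the two Gaussian terms
and using (\ref{QR}), we find that $P_t$ is the law of $(x,y,T)$ with
\begin{equation}
x=R(t)\,y+\sqrt{Q(t)-R(t)^2}\;z+T\Delta ,
\label{law}
\end{equation}
where $z$ is standard Gaussian and $z$, $\Delta$ and $(y,T)$ are independent. If
$Q(t)>R(t)^2$, which holds whenever $\eta t>0$, Fourier inversion turns this into
\begin{equation}
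P_t(x|y,T)=\int\!\frac{dk}{2\pi}\,
\exp\Bigl\{ik[x-R(t)y]+\chi(kT)-\tfrac12k^2[Q(t)-R(t)^2]\Bigr\}.
\label{main}
\end{equation}

The errors follow at once, provided $Q(t)>0$. The variable (\ref{law}) then has no
atom at $0$: either it has the density (\ref{main}), or $\eta t=0$ and it is
Gaussian with variance $Q_0$. Thus $\av\et$ converges to $P_t(xT<0)$. A test input
is an additional example that is never drawn. The same argument applies to it,
with $w_1$ replaced by $0$ and $G$ summed over all $p$ examples, and gives
(\ref{law}) without the term $T\Delta$. Two centred jointly Gaussian variables
with correlation $c$ have opposite signs with probability $\pi^{-1}\arccos c$, so
\begin{equation}
\av\et\to P_t(xT<0),\qquad
\av\eg\to\frac1\pi\arccos\frac{R(t)}{\sqrt{Q(t)}} .
\label{errors}
\end{equation}

This completes the proof of the theorem of \cite{RSC}: \emph{under the assumptions
of section \ref{sec:def}, for all $\alpha>0$ and $\eta,\gamma,t\ge0$, the averaged
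order parameters converge to (\ref{R}) and (\ref{Q}), and the averaged joint field
distribution converges to the law (\ref{law}). Its conditional density is
(\ref{main}) when $Q(t)>R(t)^2$, and the errors are given by (\ref{errors}) when
$Q(t)>0$.}

\section{Comparison with Earlier Derivations}
\label{sec:comp}

In \cite{RSC} the path is averaged first. This yields a product over all learning
steps in which each factor contains the whole training set. The logarithm of the
product is expanded to second order, the statistics of two auxiliary random sums
are determined, and two Gaussian averages are carried out. The resulting terms are
then matched with $Q$ and $R$, and the representation (\ref{law}) is noticed only
at the end. Here (\ref{law}) is the termwise limit of the identity (\ref{field}).
The only product, (\ref{chi}), contains no training data, and the single count
(\ref{W}) supplies both $Q(t)$ and the Gaussian part of the field.

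The closest earlier argument is that of Luo and Wong
\cite[section III\,A]{LW}. The separation of an example's own contribution $Tw_1$
from the rest of its field, and the interpretation of that contribution as a sum
over Poisson times, are found there and in \cite{HC}; we claim no novelty for
them. The difference lies in the rest of the field. The cavity argument freezes
the student trained without the example, and lets the example vary. Even when its
response functions are dropped, as they can be for the Hebbian rule, it rests on
three properties of a trained $N$-dimensional vector. Its length must not
fluctuate, its overlap with the teacher must not fluctuate, and for binary inputs
none of its components may be large. The first two are assumed in \cite{LW}, and
the third is avoided by taking Gaussian inputs. A direct proof of the first
already contains (\ref{W}), as the diagonal part of $\bZ^2$, and must also bound
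the cross terms. With our order of averaging (\ref{W}) suffices, and none of the
three properties is needed. The sum over numbers and times of presentations, and
the Hubbard--Stratonovich step used in \cite{LW} to evaluate it, reduce to
(\ref{chi}).

The other approaches aim at general learning rules and are correspondingly
heavier. They use replicas \cite{CS}, a saddle point of a path integral
\cite{HC}, or time discretization and approximate message passing \cite{FW}. The
theorem of \cite{FW} asks for an update that is twice differentiable in the
fields, so as stated it does not include a teacher with output ${\rm sgn}(y)$.

\section{Discussion}

Each of the three sources of randomness is responsible for one term of the student
field. The example itself gives $\bM\cdot\bxi$, its field in the average student.
The path gives $Tw_1$, which carries all of the non-Gaussian behaviour. The other
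examples give Gaussian noise of variance $V$, in which the term $A^2/\alpha$ comes
from repeated draws. This also explains the observation in \cite{RSC} that $Q-R^2$
and $\chi$ do not depend on the teacher: both $W$ and $w_1$ are functions of the
path alone.

We used only that the $a_\ell$ are bounded and that their Riemann sums converge.
For bounded, non-negative, piecewise continuous schedules $\eta(s)$ and
$\gamma(s)$, equations (\ref{QR}) and (\ref{chi})--(\ref{errors}) therefore remain
true with $a(s)=\eta(s)\exp(-\int_s^t\gamma)$ and with $\exp(-\int_0^t\gamma)$ in
place of $e^{-\gamma t}$. The appendix covers the other variants mentioned in
\cite{RSC}, and shows that self-averaging is a consequence of the same argument.
Like the original calculation, the method is confined to the Hebbian rule. When
updates depend on the student field, the weights $w_\mu$ depend on the training
set, and fixing the path no longer makes the terms of $\bZ$ independent.

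\appendix
\section{Other Input Distributions and Self-Averaging}

Nothing in this appendix is needed for the proof above.

Let the inputs be standard Gaussian, or uniform on the sphere $\bxi^2=N$. In both
cases $\av{(\bv\cdot\bxi)^2}=\bv^2$ and $\av{(\bv\cdot\bxi)^4}\le3|\bv|^4$ for
every $\bv$. The limit (\ref{single}) is immediate for Gaussian inputs, and
follows for the sphere by normalizing a Gaussian vector. Rotational symmetry gives
$\bb_\perp=0$, and hence (\ref{drift}). The only other change is that $Tw_1$ in
(\ref{field}) and the $1$ in (\ref{vL}) are multiplied by $\bxi^2/N$, and the bound
on $L$ by $(\bxi^2/N)^{3/2}$. These factors tend to $1$ in mean, so the results are
unchanged. Zero mean and unit covariance alone, as suggested in a footnote of
\cite{RSC}, would not suffice. If a binary input is multiplied by an independent
factor $\sqrt{1/2}$ or $\sqrt{3/2}$, with equal probabilities, then even $y$ is not
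Gaussian in the limit.

It is also enough for the mean teacher output given $\bxi$ to differ from $\tau(y)$
by a quantity tending to zero in probability. This changes the law of an example
by $o(1)$ in total variation, and changes $\bb$ by $o(1)$ in norm, by Bessel's
inequality. So (\ref{single}) and (\ref{drift}) still hold, and $\tau$ enters
nowhere else.

For self-averaging we return to the setting of section \ref{sec:def} and repeat
section \ref{sec:field} with two examples held fixed. For $j=1,2$,
\[
x^j=\bM\cdot\bxi^j+T^jw_j+G_j+o(1)\quad\mbox{in probability},
\]
where $G_j$ is summed over $\nu>2$; the term coupling the two examples has mean
square $O(1/N)$. The combination $k_1G_1+k_2G_2$ has the same form as $G$, with
$\bxi$ replaced by $\bzeta=k_1\bxi^1+k_2\bxi^2$. Thus (\ref{clt}) applies with
$\av L=O(N^{-1/2})$ and
\[
v=\Bigl(W-\frac{w_1^2+w_2^2}{N}\Bigr)\frac{\bzeta^2-(\bb\cdot\bzeta)^2}{N}
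\ \to\ (k_1^2+k_2^2)\,V\quad\mbox{in probability}.
\]
Moreover
\[
\av{e^{-ik_1w_1-ik_2w_2}}
=\prod_\ell\Bigl[1+\frac{e^{-ik_1a_\ell}+e^{-ik_2a_\ell}-2}{p}\Bigr]
\ \to\ e^{\chi(k_1)+\chi(k_2)}.
\]
The triples $(x^j,y^j,T^j)$ therefore converge to two independent samples from
$P_t$. Let $f$ be bounded and $P_t$-almost everywhere continuous, and let $f_\mu$
be its value on example $\mu$. The variance of $p^{-1}\sum_\mu f_\mu$ is
${\rm Cov}(f_1,f_2)+O(1/p)$, which tends to zero. Hence $P$ converges weakly to
$P_t$ in probability, and $\et$ converges in probability when $Q(t)>0$.

Two test inputs give the same conclusion for averages over a new input at fixed
$\bJ$, and in particular for $\eg$. Now $Q$ is the average of $x^2$ over a new
input. Taking $f=\min(x^2,K)$ with $K$ large shows that $Q\ge Q(t)-\epsilon$ with
probability tending to one, for every $\epsilon>0$. Since $Q\ge0$ and
$\av Q\to Q(t)$, this forces $\av{|Q-Q(t)|}\to0$. Finally,
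${\rm Var}\,R=\av{(\bZ\cdot\bB)^2}\le\av W/N\to0$.

\begin{thebibliography}{9}

\bibitem{MC} C.W.H. Mace and A.C.C. Coolen, Statistical mechanical analysis of the
dynamics of learning in perceptrons, \emph{Statistics and Computing} {\bf 8}
(1998) 55.

\bibitem{RSC} H.C. Rae, P. Sollich and A.C.C. Coolen, On-line learning with
restricted training sets: an exactly solvable case, \emph{J. Phys. A} {\bf 32}
(1999) 3321; arXiv:cond-mat/9811231.

\bibitem{CS} A.C.C. Coolen and D. Saad, Dynamics of learning with restricted
training sets, \emph{Phys. Rev. E} {\bf 62} (2000) 5444; arXiv:cond-mat/9909402
and cond-mat/9909428.

\bibitem{HC} J.A.F. Heimel and A.C.C. Coolen, Supervised learning with restricted
training sets: a generating functional analysis, arXiv:cond-mat/0102272 (2001).

\bibitem{LW} P. Luo and K.Y.M. Wong, Dynamical and stationary properties of
on-line learning from finite training sets, arXiv:cond-mat/0208578 (2002).

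\bibitem{FW} Z. Fan and L. Wang, High-dimensional learning dynamics of multi-pass
Stochastic Gradient Descent in multi-index models, arXiv:2601.21093 (2026).

\bibitem{V} F. Vallet, The Hebb rule for learning linearly separable Boolean
functions: learning and generalization, \emph{Europhys. Lett.} {\bf 8} (1989) 747.

\bibitem{WRB} T.L.H. Watkin, A. Rau and M. Biehl, The statistical mechanics of
learning a rule, \emph{Rev. Mod. Phys.} {\bf 65} (1993) 499.

\end{thebibliography}

\end{document}
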